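# Input-Affine Reversal of Non-Gaussian Linear Diffusions: One Extra Noise Channel Never Helps, Two Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact input-affine reversals of a discrete-time linear diffusion have been studied with a reverse noise of the same dimension $m$ as the forward noise, and for many non-Gaussian states they do not exist. We ask how many additional noise channels can remove the obstruction, and show that the threshold is two. With $m+1$ channels, whatever their joint law, a step has an input-affine reversal only if it already has one driven by $m$ Gaussian channels. With $m+2$ channels, every linear system with invertible dynamics has non-Gaussian initial densities that admit an exact, smooth and explicit input-affine reversal over the whole horizon. For the standard noising process, a state with $r$ independent non-Gaussian entries needs at least $r$ extra channels, and $2r$ can be enough.

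## I. Introduction

Diffusion-based generative models corrupt data through a recursion such as

$$x_{k+1}=\sqrt{1-\epsilon_k}\,x_k+\sqrt{\epsilon_k}\,u_k,\qquad 0<\epsilon_k<1, \tag{1}$$

and produce samples by running a second recursion backward [1]. This is a special case of the linear time-varying process

$$x_{k+1}=F_kx_k+G_ku_k,\qquad k_0\le k\le k_f, \tag{2}$$

with $x_k\in\mathbb R^n$ and white $u_k\sim N(0,I_m)$. The backward recursion is usually *input-affine*:

$$x_k=A_{k+1}(x_{k+1})+B_{k+1}(x_{k+1})\,v_{k+1}, \tag{3}$$

with $v_{k+1}$ independent of $x_{k+1}$. In continuous time this form is exact [2]. In discrete time it is exact when the initial state is Gaussian [3].

Dasgupta, Anderson and Mudumbai [4] construct exact reversals for general states, but these are nonlinear in the noise. They show that (3) forces a Gaussian state in the scalar case, under smoothness assumptions. For square $G_k$ they show the same under conditions on $B_{k+1}$ and on the tails of the state. They conjecture that this rigidity is general, and ask whether any non-Gaussian density has a closed-form reversal under (1).

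Throughout [4], $v_{k+1}$ has exactly $m$ entries, because it must be in bijection with $u_k$. A sampler has no such restriction. Even the bijection can be kept for a longer $v_{k+1}$, by giving the forward system idle inputs that do not enter the state. This suggests a question that does not appear to have been posed:

*What is the smallest number of extra noise channels with which a non-Gaussian state can have an input-affine reversal?*

With $N=m$ channels, all the reverse transition laws must have one shape, up to affine maps. With $N>m$ they need only be projections of one law on $\mathbb R^N$. For a scalar state there is a one-parameter family of transition laws, and a planar law has a one-parameter family of projections. One might therefore expect the answer to be one.

We prove that it is two, in every dimension. Theorem 4 shows that $m+1$ channels achieve nothing that $m$ Gaussian channels do not. It assumes no regularity of $A_{k+1}$ or $B_{k+1}$, and no moments or tail conditions on the state or the reverse noise. In particular it contains the square case of the conjecture of [4]. Theorem 1 gives non-Gaussian states with closed-form reversals on $m+2$ channels. Thus, for square $G_k$, the conjectured rigidity survives one idle input and fails with two.

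Other recent work avoids the obstruction differently. In [5] the reversal is exact and affine, but is allowed to depend on the initial state. In [6] the reverse transitions are approximated by Gaussian mixtures with state-dependent weights. The case $N=m$ is a question about exponential families whose members are all of one affine type, a subject studied in [7]. The contribution here concerns $N>m$.

Some ingredients are borrowed. That the moments of a projection are homogeneous polynomials in its direction is the consistency condition for the Radon transform [8]. The functions in our construction are modelled on the Fourier transforms of Wigner distributions of spin observables [9]. The use of Lüroth's theorem for trigonometric polynomials follows work on Abel equations [10], [11].

Section II states the problem. Section III constructs the reversal with two extra channels. Section IV derives constraints that hold for any finite number of channels. Section V rules out one extra channel, first in the scalar case and then in the vector case. Section VI gives examples, including states that need more than two. Section VII concludes.

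## II. Problem Statement and Preliminaries

The following is in force throughout.

**Assumption 1.** In (2), $F_k$ is nonsingular and $G_k$ has rank $m$. The state $x_{k_0}$ has a probability density function (pdf), and $x_{k_0},u_{k_0},u_{k_0+1},\dots$ are jointly independent.

We say that step $k$ has an *$N$-channel reversal* if (3) holds almost surely for some measurable $A_{k+1},B_{k+1}$ and some $v_{k+1}\in\mathbb R^N$ independent of $x_{k+1}$. The probability space may be enlarged. Our impossibility results use only this weak notion.

Our construction meets a stronger one. Let $\xi_k\sim N(0,I_{N-m})$ be white and independent of the forward process. A reversal of all the steps is *complete* if:

1. $A_{k+1}$ and $B_{k+1}$ are smooth, and $(x_k,u_k,\xi_k)\mapsto(x_{k+1},v_{k+1})$ is a diffeomorphism;
2. $v_k$ is independent of $(x_i)_{i\ge k}$;
3. the $v_k$ are jointly independent.

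These include the requirements of [4] for the system with input $(u_k,\xi_k)$ and input matrix $[G_k\;\,0]$.

**Problem Statement:** Find the least $N$ for which an $N$-channel reversal can exist when an $m$-channel reversal does not.

Below, "quadratic" means a polynomial of degree at most two, and $C$ is a constant that may change from line to line. We use four standard facts.

- **(F1)** An entire function on $\mathbb C$ that is bounded by $e^{C(1+|z|^2)}$ and has finitely many zeros equals $Pe^q$, with $P$ a polynomial and $q$ quadratic [12].
- **(F2)** An entire function of exponential type at most $\tau$ that is bounded by $M$ on $\mathbb R$ is bounded by $Me^{\tau|\operatorname{Im}z|}$ on $\mathbb C$ [12].
- **(F3)** A real polynomial map has a semialgebraic right inverse on its image. The domain of a semialgebraic map splits into finitely many locally closed cells, on each of which the map is $C^1$. A bounded semialgebraic function of one variable equals, for large $x$, a convergent power series in $x^{-1/l}$ for some integer $l\ge1$ [13], [14].
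- **(F4)** A field $\mathcal F$ with $\mathbb C\subsetneq\mathcal F\subseteq\mathbb C(z)$ equals $\mathbb C(w)$ for some rational function $w$ (Lüroth's theorem).

## III. A Reverse Model with Two Extra Channels

Consider the non-Gaussian pdfs

$$p(x)\propto(1+\gamma\cos\omega^\top x)\,e^{-x^\top\Sigma^{-1}x/2}, \tag{4}$$

where $\Sigma>0$, $0<\gamma\le 1/50$ and $0<\omega^\top\Sigma\omega\le1$. We first show that (2) preserves this family. Define

$$\begin{aligned}
\Sigma_{k+1}&=F_k\Sigma_kF_k^\top+G_kG_k^\top, & \bar A_k&=\Sigma_kF_k^\top\Sigma_{k+1}^{-1},\\
\omega_{k+1}&=\bar A_k^\top\omega_k, & \lambda_k^2&=\omega_k^\top\Sigma_k\omega_k-\omega_{k+1}^\top\Sigma_{k+1}\omega_{k+1},\\
\gamma_{k+1}&=\gamma_ke^{-\lambda_k^2/2}.
\end{aligned} \tag{5}$$

**Lemma 1.** *Suppose $x_k$ has the pdf (4) with parameters $(\gamma_k,\omega_k,\Sigma_k)$. Then $0\le\lambda_k\le1$, and $x_{k+1}$ has the pdf (4) with parameters $(\gamma_{k+1},\omega_{k+1},\Sigma_{k+1})$. There are a linear bijection $(x_k,u_k)\mapsto(x_{k+1},w_k)$ and a constant matrix $R_k$ with*

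$$x_k=\bar A_kx_{k+1}+R_kw_k. \tag{6}$$

*Given $x_{k+1}=x$, the entries of $w_k$ are independent and all but the first are standard normal. The first has moment generating function*

$$e^{t^2/2}\big[1+\alpha(x)(\cos\lambda_kt-1)+\beta(x)\sin\lambda_kt\big], \tag{7}$$

*where, with $\psi=\omega_{k+1}^\top x$,*

$$\alpha(x)=\frac{\gamma_{k+1}\cos\psi}{1+\gamma_{k+1}\cos\psi},\qquad \beta(x)=\frac{-\gamma_{k+1}\sin\psi}{1+\gamma_{k+1}\cos\psi}. \tag{8}$$

*Proof.* Suppose first that $x_k\sim N(0,\Sigma_k)$. Then $(x_{k+1},u_k)$ is a nondegenerate Gaussian vector, so

$$u_k=G_k^\top\Sigma_{k+1}^{-1}x_{k+1}+S_kw_k,$$

with $S_k$ nonsingular and $w_k\sim N(0,I)$ independent of $x_{k+1}$. Solving (2) for $x_k$ gives (6) with $R_k=-F_k^{-1}G_kS_k$. Comparing variances in (6) gives $|R_k^\top\omega_k|=\lambda_k\le1$. Multiplying $S_k$ on the right by an orthogonal matrix, we arrange that $R_k^\top\omega_k=\lambda_ke_1$.

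Now keep these linear maps and give $x_k$ the pdf (4). The joint pdf of $(x_{k+1},w_k)$ is multiplied by a constant times

$$1+\gamma_k\cos\big(\omega_{k+1}^\top x_{k+1}+\lambda_kw_k^{(1)}\big).$$

The claims follow because $E\cos(a+\lambda g)=e^{-\lambda^2/2}\cos a$ for standard normal $g$, and because $\bar A_k$ is nonsingular. ∎

We next construct one law on $\mathbb R^3$ that has all the laws (7) among its projections. For $s\in\mathbb R^3$ put

$$\Theta_\lambda(s)=1+\frac1{15}\left[s_1s_2\,\frac{\cos\lambda|s|-1}{|s|^2}+s_3\,\frac{\sin\lambda|s|}{|s|}\right]. \tag{9}$$

**Lemma 2.** *For $0\le\lambda\le1$, the function $e^{|s|^2/2}\Theta_\lambda(s)$ is the moment generating function of a random vector with a positive Schwartz pdf.*

*Proof.* Both fractions inside the bracket in (9) are power series in $s_1^2+s_2^2+s_3^2$. So $\Theta=\Theta_\lambda$ is entire on $\mathbb C^3$, with at most exponential growth. On $\mathbb R^3$ we have $|\Theta-1|\le2/15$.

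For real $s$ and $g$, the function $z\mapsto\Theta(s+zg)-1$ has exponential type at most $|g|$. By (F2),

$$|\Theta(s+ig)-1|\le\tfrac2{15}e^{|g|}.$$

Let $g\sim N(0,I_3)$ and $H(s)=E\,\Theta(s+ig)$. This is real, by the symmetry of $g$. Since

$$Ee^{|g|}=\sqrt{2/\pi}\int_0^\infty r^2e^{r-r^2/2}\,dr\le4\sqrt e<7,$$

we have $H\ge1/15$. By Cauchy's estimates, $H$ and all its derivatives are bounded.

Let $g'$ be an independent copy of $g$. The law of $g'+ig$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives

$$EH(s+g')=E\,\Theta(s+g'+ig)=\Theta(s).$$

With $\phi$ the standard normal pdf, this says that $\int e^{s^\top y}H(y)\phi(y)\,dy=e^{|s|^2/2}\Theta(s)$. As $\Theta(0)=1$, the function $H\phi$ is the required pdf. ∎

Since $|\alpha|,|\beta|\le1/49$, the equations

$$b^{(1)}\pm b^{(2)}=\sqrt{1-225\beta^2\pm30\alpha},\qquad b^{(3)}=15\beta \tag{10}$$

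define a smooth function $b=b_k(x)\in\mathbb R^3$. It satisfies $|b|=1$, $b^{(1)}>0$ and $b^{(1)}b^{(2)}=15\alpha$.

**Theorem 1.** *If $x_{k_0}$ has the pdf (4), then no state of (2) is Gaussian, and (2) has the complete $(m+2)$-channel reversal*

$$x_k=\bar A_kx_{k+1}+R_k\begin{bmatrix}b_k(x_{k+1})^\top&0\\0&I_{m-1}\end{bmatrix}v_{k+1}. \tag{11}$$

*The first three entries of $v_{k+1}$ have the law in Lemma 2 with $\lambda=\lambda_k$. The others are independent standard normal variables.*

*Proof.* Lemma 1 applies at every step, by induction. Let $y$ have the law in Lemma 2. By (9) and (10), $e^{t^2/2}\Theta_{\lambda_k}(tb_k(x))$ equals (7). Hence $b_k(x)^\top y$ has the law of $w_k^{(1)}$ given $x_{k+1}=x$.

It remains to construct the noise from the forward path. With $b=b_k(x)$, the matrix

$$O(x)=\frac{2(b+e_1)(b+e_1)^\top}{|b+e_1|^2}-I$$

is smooth, symmetric and orthogonal, and its first row is $b^\top$. Write $O(x)y=(\eta,z)$ with $z\in\mathbb R^2$.

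The conditional pdf of $z$ given $\eta$ is positive and smooth in $(x,\eta,z)$. Its Rosenblatt transform [15], followed by the inverse normal distribution function in each entry, is a diffeomorphism of $\mathbb R^2$ that depends smoothly on $(x,\eta)$. The inverse $\xi\mapsto z(x,\eta,\xi)$ carries $N(0,I_2)$ to this conditional law. With $x=x_{k+1}$, set

$$v_{k+1}=\Big(O(x)\big(w_k^{(1)},\,z(x,w_k^{(1)},\xi_k)\big),\;w_k^{(2)},\dots,w_k^{(m)}\Big).$$

Then (6) becomes (11), and property 1 holds. Given $x_{k+1}=x$, the vector $v_{k+1}$ has the stated law for every $x$. It is therefore independent of $x_{k+1}$.

For the rest we argue as in [4, Lemma 1]. The pair $(x_{k+1},v_{k+1})$ is independent of $(u_i,\xi_i)_{i>k}$. So $v_{k+1}$ is independent of $\big(x_{k+1},(u_i,\xi_i)_{i>k}\big)$, which determines all later states and all later reverse noise. This gives properties 2 and 3. ∎

The drift in (11) is linear, and $B_{k+1}B_{k+1}^\top$ is constant. The state affects the noise term only through the direction in which the noise is read.

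## IV. Constraints for Any Finite Number of Channels

Fix $k$ and choose a nonsingular $P$ with $PG_k=[I\;\,0]^\top$. Write $PF_kx_k=(Z,Y)$ and $Px_{k+1}=(X,Y)$, with $X,Z\in\mathbb R^m$. Then

$$X=Z+U, \tag{12}$$

where $U=u_k$ is independent of $(Z,Y)$. If $G_k$ is square, $Y$ is absent.

Until Theorem 4 we condition on a value of $Y$ and suppress it. By Fubini's theorem, an $N$-channel reversal implies that for almost every such value, $Z$ has a pdf and the following holds.

**(P)** *For Lebesgue almost every $x$, the law of $Z$ given $X=x$ is an affine image of one fixed law on $\mathbb R^N$.*

Define

$$L(x)=Ee^{x^\top Z-|Z|^2/2}=\frac{p_X(x)}{\phi(x)},\qquad K=\log L. \tag{13}$$

Given $X=x$, the pdf of $Z$ is proportional to $e^{x^\top z-|z|^2/2}p_Z(z)$. After centering, its cumulant generating function is

$$\Phi_x(t)=K(x+t)-K(x)-t^\top\nabla K(x).$$

If $K$ is quadratic, this conditional pdf is Gaussian, and hence so is $p_Z$. The converse is clear.

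Call a real function $K$ on $\mathbb R^m$ *admissible* if $\nabla^2K>0$ and $e^K$ extends to an entire function bounded by $e^{C(1+|z|^2)}$. The function in (13) is admissible.

Let $V\in\mathbb R^N$ have mean zero and identity covariance, with $Ee^{\delta|V|^2}<\infty$ for some $\delta>0$. Put $\Lambda(s)=\log Ee^{s^\top V}$. We say that $V$ *carries* $K$ if for every $x$ there is an $N\times m$ matrix $T(x)$ with

$$\Phi_x(t)=\Lambda(T(x)t)\qquad\text{for all }t\in\mathbb R^m. \tag{14}$$

Comparing Hessians at $t=0$ gives

$$T(x)^\top T(x)=\nabla^2K(x). \tag{15}$$

Thus $T(x)$ has rank $m$ and is locally bounded. By compactness, it is enough to have (14) for a dense set of $x$.

Being admissible and carried by $V$ is preserved by invertible affine changes of variable, by adding affine functions, and by restriction to a line.

**Lemma 3.** *Under (P), the function $K$ in (13) is carried by some $V\in\mathbb R^N$.*

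*Proof.* Consider those linear forms in the noise of (P) that are sub-Gaussian, and center them. They form a subspace of $L^2$ of dimension at most $N$. Let $V$ list an orthonormal basis, padded with independent standard normal variables to length $N$.

Every conditional law of $Z$ is sub-Gaussian. So for almost every $x$, its centered version is a linear image of $V$. This gives (14) on a dense set. ∎

**Lemma 4.** *We have*

$$0\le\Lambda(s)\le C|s|^2,\qquad|\nabla\Lambda(s)|\le C|s|, \tag{16}$$

*and every derivative of $\Lambda$ has at most polynomial growth on $\mathbb R^N$.*

*Proof.* Jensen's inequality gives $\Lambda\ge0$. The upper bound follows for large $s$ from $s^\top V\le\delta|V|^2+|s|^2/(4\delta)$, and for small $s$ from $EV=0$. Convexity then gives the gradient bound.

Tilt the law of $V$ by $e^{s^\top V-\Lambda(s)}$. By Cauchy–Schwarz, the tilted probability of $|V|>\tau$ is at most $Ce^{C|s|^2-\delta\tau^2/2}$. The tilted moments of order $j$ are thus $O((1+|s|)^j)$. The derivatives of $\Lambda$ at $s$ are the tilted cumulants, which are polynomials in these moments. ∎

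No regularity of $T$ was assumed. The next lemma supplies what we need.

**Lemma 5.** *Suppose $V$ carries an admissible $K$. Then $T$ can be chosen to be $C^1$ on some open ball. If $\nabla K$ is rational, $T$ can be chosen semialgebraic.*

*Proof.* Each Taylor coefficient in $t$ of $\Lambda(Tt)-\Lambda(T't)$ is a polynomial in $(T,T')$. By Hilbert's basis theorem there is a $J$ such that all of them vanish once those of order at most $J$ do.

Let $\Pi(T)$ and $\pi(x)$ list the coefficients of order at most $J$ of $\Lambda(Tt)$ and $\Phi_x(t)$ respectively. Since some matrix satisfies (14), every $T$ with $\Pi(T)=\pi(x)$ does. We may therefore take $T(x)=S(\pi(x))$, where $S$ is a semialgebraic right inverse of $\Pi$. This proves the second claim.

For the first, take the cells on which $S$ is $C^1$. Their preimages under the analytic map $\pi$ are finitely many locally closed sets covering $\mathbb R^m$. One of them has an interior point. ∎

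**Lemma 6.** *Suppose $V$ carries an admissible $K$ on $\mathbb R$.*

*(a) There is a $c>0$ with $K''(x)\ge c/x$ for $x\ge1$.*

*(b) If $K'$ is rational, then $K$ is quadratic.*

*Proof.* By (14)–(16), for $x\ge1$,

$$Cx^2K''(x)\ge\Phi_x(-2x)=\int_{-x}^x(x+y)K''(y)\,dy\ge x\int_0^1K''(y)\,dy.$$

This proves (a).

In (b), $e^K$ has finitely many zeros. By (F1), $K=\log P+q$, with $P$ a polynomial positive on $\mathbb R$ and $q$ a real quadratic. Choose $T$ semialgebraic. It is bounded by (15), so (F3) gives $x^2T''(x)\to0$ as $x\to\infty$.

Differentiate (14) twice in $x$. Convexity of $\Lambda$ and (16) give, for large $x$,

$$\begin{aligned}K''(x+t)-K''(x)-tK'''(x)&=t^2\,T'^\top\nabla^2\Lambda(tT)\,T'+t\,\nabla\Lambda(tT)^\top T''\\&\ge-Ct^2|T''(x)|.\end{aligned}$$

Fix $y$, put $t=y-x$ and let $x\to\infty$. The left side tends to $(\log P)''(y)$, and the lower bound tends to zero. So $\log P$ is convex on $\mathbb R$. It is also $o(|y|)$, and hence constant. ∎

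By restriction to lines, (b) also holds on $\mathbb R^m$: if $\nabla K$ is rational, then $K$ is quadratic.

The last lemma of this section shows that each extra channel contributes at most one nonrational function to $\nabla K$.

**Lemma 7.** *Let $T$ be $C^1$ on an open ball $\mathcal O$. For each $x\in\mathcal O$,*

$$E_x(t)\nabla K(x+t)=a_x(t)+M_x(t)\Gamma_x(t)\qquad\text{for all }t. \tag{17}$$

*Here $E_x$ and $a_x$ are affine in $t$, with $E_x(0)=I$. The $m\times(N-m)$ matrix $M_x(t)$ is linear in $t$, and can be chosen continuous in $x$ near any given point. The function $\Gamma_x$ takes values in $\mathbb R^{N-m}$.*

*Proof.* Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the range of $T=T(x)$. Write $\partial_iT=TA_i+QC_i$, and put $\Gamma_x(t)=Q^\top\nabla\Lambda(Tt)$.

Differentiating (14) in $t$ gives $T^\top\nabla\Lambda(Tt)=\nabla K(x+t)-\nabla K(x)$. Differentiating it in $x_i$ then gives

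$$\begin{aligned}&\partial_iK(x+t)-\partial_iK(x)-t^\top\nabla\partial_iK(x)\\&\qquad=(A_it)^\top\big[\nabla K(x+t)-\nabla K(x)\big]+(C_it)^\top\Gamma_x(t).\end{aligned}$$

These are the rows of (17). ∎

Putting $y=x+t$ and inverting $E_x$, we obtain, outside an algebraic hypersurface,

$$\nabla K(y)=\alpha_x(y)+\beta_x(y)\,\Gamma_x(y-x). \tag{18}$$

Both $\alpha_x=E_x^{-1}a_x$ and $\beta_x=E_x^{-1}M_x$ are rational in $y$.

## V. One Extra Channel

### A. The scalar case

**Theorem 2.** *An admissible function on $\mathbb R$ that is carried by some $V\in\mathbb R^2$ is quadratic.*

Throughout this subsection we suppose that $K$ is a counterexample. As $x$ varies, the direction of $T(x)$ turns with an angular velocity $h$. We will show that $h$ must vanish somewhere, and then that it cannot.

Let $e_\theta=(\cos\theta,\sin\theta)^\top$, and let $c_j(\theta)$ be the $j$th cumulant of $e_\theta^\top V$. It is a homogeneous polynomial of degree $j$ in $e_\theta$, and $c_2=1$. Put

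$$\rho=\sqrt{K''},\qquad\kappa_j=K^{(j)}/\rho^j,\qquad\sigma=\int_0^x\rho.$$

By Lemma 6(a), $\sigma\to\infty$ as $x\to\infty$. With a dot denoting $d/d\sigma$, direct differentiation gives

$$\dot\kappa_j=\kappa_{j+1}-\tfrac j2\kappa_3\kappa_j. \tag{19}$$

By (14) and (15), for every $\sigma$ there is a $\theta$ with $T=\rho e_\theta$ and $\kappa_j(\sigma)=c_j(\theta)$ for all $j\ge2$.

**Lemma 8.** *The function $c_3$ is not constant. The meromorphic function*

$$h=\big(c_4-\tfrac32c_3^2\big)/c_3' \tag{20}$$

*is not identically zero, satisfies $h(\theta+\pi)=-h(\theta)$, and obeys*

$$hc_j'=c_{j+1}-\tfrac j2c_3c_j,\qquad j\ge2. \tag{21}$$

*On some interval of $\sigma$, we can choose $\theta(\sigma)$ so that $\dot\theta=h(\theta)\ne0$.*

*Proof.* We have $(1/\rho)'=-\kappa_3/2$. If $\kappa_3$ were constant, $1/\rho$ would be positive and affine on $\mathbb R$, hence constant. Then $K$ would be quadratic. So neither $\kappa_3$ nor $c_3$ is constant.

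By Lemma 5 and analyticity, there is an interval on which $\theta(\sigma)$ is $C^1$ and $\dot\kappa_3\ne0$. There, (19) with $j=3$ gives $\dot\theta=h(\theta)\ne0$. Then (19) gives (21) on an interval of $\theta$, and hence identically. The sign rule follows from $c_j(\theta+\pi)=(-1)^jc_j(\theta)$. ∎

The sign rule alone would allow $h$ to change sign only at poles. The next lemma excludes this, using the fact that $\sigma$ runs to infinity.

**Lemma 9.** *The function $h$ has a real zero.*

*Proof.* Regard the $c_j$ as Laurent polynomials in $z=e^{i\theta}$. By (F4), the field $\mathcal F=\mathbb C(c_3,c_4,\dots)$ equals $\mathbb C(w)$ for some rational $w(z)$. Write $c_j=R_j(w)$.

Being real and nonconstant, $c_3$ has poles at both $z=0$ and $z=\infty$, and nowhere else. The set $\mathcal Q=\{w(0),w(\infty)\}$ therefore has preimage exactly $\{0,\infty\}$, and no $R_j$ has a pole outside $\mathcal Q$. After a Möbius change of $w$, we may assume that $\mathcal Q$ is $\{0,\infty\}$ or $\{\infty\}$.

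By (21), the derivation $D=h\,d/d\theta$ preserves the ring $\mathbb C[c_3,c_4,\dots]$, and hence preserves $\mathcal F$. Thus

$$hw'=R(w)$$

for a nonzero rational function $R$.

We claim that $R$ has no pole outside $\mathcal Q$. Suppose it has one of order $l\ge1$ at $w_0\notin\mathcal Q$. Then $\zeta=\int_{w_0}^wdw/R(w)$ equals $\eta^{l+1}$ for a local coordinate $\eta$, and $D=d/d\zeta$. Every $D^ic_j$ is holomorphic at $w_0$. So the series of $c_j$ in $\eta$ contains only powers divisible by $l+1$, since any other power becomes a pole after enough differentiations. The order at $w_0$ of every nonzero element of $\mathcal F$ is then divisible by $l+1$. This is false for $w-w_0$, which proves the claim.

*Case 1: $\mathcal Q=\{0,\infty\}$.* Then $w$ is a constant multiple of a nonzero power of $e^{i\theta}$. So $h=R(w)/w'$ is continuous on $\mathbb R$. It has a zero by the sign rule.

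*Case 2: $\mathcal Q=\{\infty\}$.* Then $w$ is a trigonometric polynomial, and $R$ and the $R_j$ are polynomials. The conjugate $\bar w$ also generates $\mathcal F$ and has the same poles, so it is affine in $w$. Replacing $w$ by its real or imaginary part, we may take $w$ real. Let $\mathcal I$ be its range for real $\theta$, a compact interval.

On the interval of Lemma 8, $\hat w(\sigma)=w(\theta(\sigma))$ is a nonconstant solution of $\dot{\hat w}=R(\hat w)$. Continue this solution forward. It is strictly monotone, and by analyticity $\kappa_j(\sigma)=R_j(\hat w(\sigma))$ for as long as it exists. For each $\sigma$ there is also a $w^*\in\mathcal I$ with $\kappa_j(\sigma)=R_j(w^*)$ for all $j$.

Now $w$ is a rational expression in finitely many of the $R_j(w)$. Hence $\hat w(\sigma)=w^*$, unless $\hat w(\sigma)$ is one of the finitely many zeros of the denominator of that expression. By continuity, $\hat w$ stays in $\mathcal I$.

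It follows that $\hat w$ exists for all large $\sigma$ and converges to a zero $w_*\in\mathcal I$ of $R$. Choose a real $\theta_*$ with $w(\theta_*)=w_*$. At $\theta_*$ the function $R(w(\theta))$ vanishes to a higher order than $w'(\theta)$. Thus $h(\theta_*)=0$. ∎

**Lemma 10.** *The function $h$ has no real zero.*

*Proof.* Suppose it has one. After rotating $V$, we have $h(0)=0$. Let $\Psi(\theta,t)=\Lambda(te_\theta)$, which is real analytic on $\mathbb R^2$. Multiplying (21) by $t^j/j!$ and summing gives

$$h\,\Psi_\theta=\Psi_t-t-\tfrac12c_3\,t\,\Psi_t. \tag{22}$$

By analytic continuation in $t$, this holds for all real $t$ and all $\theta$ near zero.

At $\theta=0$ it reads $(1-c_3(0)t/2)\Psi_t=t$. Since $\Psi_t$ is finite for every real $t$, we get $c_3(0)=0$ and $\Psi(0,t)=t^2/2$. As $c_3$ is not constant, there is a first $d\ge1$ with

$$\Psi(\theta,t)=\tfrac12t^2+\theta^dg(t)+O(\theta^{d+1}),\qquad g\not\equiv0.$$

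Here $g(0)=g'(0)=g''(0)=0$, and $g$ has polynomial growth by Lemma 4. The coefficient of $\theta^d$ in (22) gives

$$d\,h'(0)\,g=g'-\tfrac12g'''(0)\,t^2.$$

Hence $g'''(t)=g'''(0)e^{d\,h'(0)t}$, with $g'''(0)\ne0$. Polynomial growth on both half-lines forces $h'(0)=0$. So $g$ is a nonzero multiple of $t^3$. The cubic form $c_3$ then vanishes to order exactly $d$, which shows that $d\le3$.

If $d=1$, this contradicts the bound $|\Psi_\theta|\le Ct^2$ given by (16).

If $d=2$, it contradicts

$$\Psi_{\theta\theta}=t^2\,e_\theta'^\top\nabla^2\Lambda(te_\theta)\,e_\theta'-t\,e_\theta^\top\nabla\Lambda(te_\theta)\ge-Ct^2.$$

If $d=3$, then $c_3=a\sin^3\theta$ with $a\ne0$. Since $h=O(\theta^2)$, (20) gives $c_4=O(\theta^4)$, so $c_4=a'\sin^4\theta$. With $y=\rho\sin\theta$ we therefore have $K'''=ay^3$ and $K^{(4)}=a'y^4$.

On an interval where $K'''\ne0$, these equations give $3ay'=a'y^2$. So $1/y$ is affine in $x$, and $K'''=a(px+q)^{-3}$ for constants $p,q$. Since $K'''$ is analytic on all of $\mathbb R$, we must have $p=0$. Thus $K'''$ is a nonzero constant, which contradicts convexity. ∎

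*Proof of Theorem 2.* Lemmas 9 and 10 contradict each other, so there is no counterexample. ∎

### B. The vector case

Let $m\ge2$. Suppose that $K$ is admissible on $\mathbb R^m$, is not quadratic, and is carried by $V\in\mathbb R^{m+1}$. Let $\mathcal O$ be the ball given by Lemma 5. We will show that $K$ is nonquadratic in only one direction, and then apply Theorem 2.

**Lemma 11.** *Every point of $\mathcal O$ lies on an affine hyperplane on which $K$ is quadratic.*

*Proof.* In Lemma 7, $\Gamma_x$ is now scalar, and $M_x(t)=M_xt$ for an $m\times m$ matrix $M_x$. We first show that $M_x$ has rank at most one.

Otherwise the rank is at least two on an open set. Take $x$ in that set, and then $x'$ in it with $\beta_x(x')$ finite and nonzero. We have

$$\beta_{x'}(x'+\tau t)/\tau\to M_{x'}t\qquad\text{as }\tau\to0,$$

and the vectors $M_{x'}t$ are not all parallel to $\beta_x(x')$. So the rational vector functions $\beta_x$ and $\beta_{x'}$ are not everywhere parallel.

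Equating the two versions of (18) and using Cramer's rule shows that $\Gamma_x$ is rational. Then $\nabla K$ is rational, and $K$ is quadratic by Lemma 6(b). This is a contradiction.

Now take $t\in\ker M_x$. By (17), $\nabla K$ is rational along the line $x+\mathbb Rt$. By Lemma 6(b), $K$ is quadratic on that line. Thus the Taylor terms of $K$ at $x$ of degree three and higher vanish on $\ker M_x$, which contains a hyperplane. ∎

**Lemma 12.** *After a linear change of variables and the subtraction of an affine function,*

$$K(x_1,x')=f(x_1)+\tfrac12|x'|^2, \tag{23}$$

*with $f$ admissible and not quadratic.*

*Proof.* We start with a planar fact. Suppose a real analytic function on $\mathbb R^2$ is quadratic on each of a sequence of pairwise nonparallel lines that converge to a line. We claim that it is quadratic.

If infinitely many of the lines share a point, each Taylor term at that point of degree at least three vanishes in infinitely many directions. It is therefore zero, and the claim holds.

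Otherwise, pass to a subsequence with no three lines concurrent. The first four lines meet in six points. A quadratic that vanishes at those points vanishes on four lines, and so is zero. Hence we can subtract a quadratic that interpolates the function at the six points.

The difference vanishes on the first four lines. It then vanishes on each later line, which meets those four in four distinct points. On almost every transversal line its zeros accumulate, so it is identically zero. This proves the claim.

Suppose the hyperplanes of Lemma 11 have infinitely many directions. They all meet the bounded set $\mathcal O$, so there is a convergent sequence of pairwise nonparallel ones. Their traces on almost every affine plane satisfy the hypothesis of the planar fact. This makes $K$ quadratic, which is excluded.

The hyperplanes therefore have finitely many directions. As they cover $\mathcal O$, uncountably many are parallel, say to $\{x_1=0\}$. By analyticity, $K$ is quadratic in $x'$ for every $x_1$:

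$$K=x'^\top Q(x_1)x'+g(x_1)^\top x'+f_0(x_1).$$

Convexity and the growth bound on $K$ give $0<Q(x_1)\le CI$. Letting $x'\to\infty$ in $\partial_1^2K>0$ gives $Q''\ge0$. Being bounded and convex, $Q$ is constant. The same inequality then gives $g''=0$. Completing the square yields (23). ∎

**Theorem 3.** *For every $m\ge1$, an admissible function on $\mathbb R^m$ that is carried by some $V\in\mathbb R^{m+1}$ is quadratic.*

*Proof.* The case $m=1$ is Theorem 2. For $m\ge2$, a counterexample has the form (23). By (F1), $e^f$ has a complex zero. Its zeros are nonreal and occur in conjugate pairs. So the set $\mathcal Z$ of poles of $f'''$ is countable and has at least two points.

Write $T_a=T(a,0)$ for $a\in\mathbb R$. Suppose $T_0t=T_at^*$. By (14), $\Phi_{(0,0)}(\tau t)=\Phi_{(a,0)}(\tau t^*)$ for all $\tau$. Differentiating three times gives

$$t_1^3f'''(\tau t_1)=(t_1^*)^3f'''(a+\tau t_1^*).$$

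Thus $t_1$ and $t_1^*$ are both zero or both nonzero. In the second case, $z\mapsto a+(t_1^*/t_1)z$ maps $\mathcal Z$ into itself. Such a map is determined by the images of two points, so this case occurs for only countably many $a$.

For all other $a$, the intersection of the ranges of $T_0$ and $T_a$ lies in both $T_0(e_1^\perp)$ and $T_a(e_1^\perp)$. It has dimension at least $2m-(m+1)=m-1$, and so equals both. Hence $T_a(e_1^\perp)$ is a subspace $\mathcal E$ that does not depend on $a$.

By (15) and (23), $T_ae_1$ is orthogonal to $\mathcal E$. So $T_ae_1$ lies in the fixed plane $\mathcal E^\perp$ for a dense set of $a$. The projection of $V$ onto that plane therefore carries $f$. This contradicts Theorem 2. ∎

We can now state the main result.

**Theorem 4.** *Under Assumption 1, the following are equivalent.*

*(A) Step $k$ of (2) has an $(m+1)$-channel reversal.*

*(B) It has an $m$-channel reversal with Gaussian noise.*

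*(C) The conditional law of $x_k$ on almost every translate of the range of $F_k^{-1}G_k$ is Gaussian, where "almost every" refers to the law of $x_k$.*

*If all the $G_i$ are square, these hold if and only if $x_{k_0}$ is Gaussian. In contrast, every system satisfying Assumption 1 has initial pdfs for which (C) fails at every step and a complete $(m+2)$-channel reversal exists.*

*Proof.* In the notation of (12), (C) says that $Z$ is Gaussian given $Y$. Thus (A) implies (C), by Lemma 3 and Theorem 3.

Under (C), $Z$ is nondegenerate Gaussian given $(X,Y)$. Standardizing it gives a standard normal vector independent of $x_{k+1}$, and hence (B). Adding a zero column to $B_{k+1}$ shows that (B) implies (A).

In the square case, (C) says that $x_k$ is Gaussian. Since the $F_i$ are nonsingular and the noise is independent and Gaussian, characteristic functions show that this holds exactly when $x_{k_0}$ is Gaussian.

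For the last claim, use Theorem 1. It suffices to choose $\omega_{k_0}$ so that $\omega_k^\top F_k^{-1}G_k\ne0$ for every $k$. Each $\omega_k$ is an invertible linear function of $\omega_{k_0}$, so this excludes only finitely many proper subspaces. ∎

## VI. Examples, and States That Need More Channels

Consider (1) with a scalar initial state whose pdf is proportional to $(1+\gamma\cos\omega x)e^{-x^2/2}$, where $0<\gamma\le1/50$ and $0<\omega\le1$. Then (5) gives

$$\Sigma_k=1,\qquad\omega_{k+1}=\sqrt{1-\epsilon_k}\,\omega_k,\qquad\lambda_k=\sqrt{\epsilon_k}\,\omega_k.$$

The reversal (11) becomes

$$x_k=\sqrt{1-\epsilon_k}\,x_{k+1}+\sqrt{\epsilon_k}\;b_k(x_{k+1})^\top v_{k+1},\qquad v_{k+1}\in\mathbb R^3. \tag{24}$$

The unit vector $b_k$ is given by (8) and (10), and the law of the noise by Lemma 2. This is a closed-form reversal of (1) for a non-Gaussian state, as asked for in [4]. By Theorem 4, three channels is the least possible number.

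Two extra channels are not enough for every state.

**Theorem 5.** *Consider step $k$ of (1) in $\mathbb R^n$.*

*(a) Suppose the entries of $x_k$ are independent and exactly $r\ge1$ of them are non-Gaussian. Then an $N$-channel reversal requires $N\ge n+\max(2,r)$. For each $r\le n$ there are such states with a reversal on $n+2r$ channels.*

*(b) Suppose some nonzero linear form in $x_k$ is bounded, or the pdf of $x_k$ is a nonconstant polynomial times a Gaussian pdf. Then there is no $N$-channel reversal for any finite $N$.*

*Proof.* Here $Z$ is a positive multiple of $x_k$.

In (a), $K(y)=\sum_iK_i(y_i)$, where we may suppose that $K_1,\dots,K_r$ are not quadratic. Theorem 4 gives $N\ge n+2$.

Suppose $N-n<r$. Then the first $r$ rows of $\beta_x$ in (18) are linearly dependent over the field of rational functions. So there are polynomials $q_1,\dots,q_r$, not all zero, for which

$$\sum_{i\le r}q_i(y)K_i'(y_i)$$

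is rational. Choose $i$ with $q_i\not\equiv0$, and fix generic values of all variables except $y_i$. Then $K_i'$ is rational, which contradicts Lemma 6(b).

For the upper bound, use (24) on $r$ entries and take the others Gaussian.

In (b), suppose a reversal exists. If $e^\top Z$ is bounded, so is its conditional mean $e^\top\nabla K$. This contradicts Lemma 6(a) on the line $\mathbb Re$. In the polynomial case, $p_X$ is again a polynomial times a Gaussian pdf, so $\nabla K$ is rational. By Lemma 6(b), $Z$ is then Gaussian, a contradiction. ∎

## VII. Conclusion

The failure of input-affine reversal for non-Gaussian states depends on the number of noise channels. One extra channel changes nothing, for any state and any noise law. Two allow an exact reversal with linear drift, for densities that remain non-Gaussian at every step.

Several questions remain. Theorem 5 leaves a gap between $r$ and $2r$ extra channels when $r\ge2$. We do not know whether independent non-Gaussian entries can share channels. Nor have we described all the states that can be reversed with two extra channels, and the constant $1/50$ in (4) is not optimized. Finally, it would be useful to know how closely (3) can approximate a given reverse transition as $N$ grows, and whether the law of the noise can be learned along with the score.
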